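# AN EXACT EFFICIENCY CRITERION FOR CROSS-VALIDATED SINC ESTIMATES OF INTEGRATED SQUARED DENSITY DERIVATIVES

Claude

*Autonomous unpublished manuscript*

The functional $\theta_k=\int\{f^{(k)}\}^2$ of a density on the real line can be estimated by truncating the sample characteristic function at a cross-validated cutoff frequency. Wu (1995) proved this estimate efficient when $f$ is so smooth that its diagonal and truncation biases are separately negligible. Here the densities at which it is efficient are determined exactly, assuming only $\theta_k<\infty$. Let $M_n$ be the least mean integrated squared error of a sinc-kernel estimate of $f^{(k)}$. The estimate of $\theta_k$ is efficient if and only if the successive differences of $n^{1/2}M_n$ are $o(n^{-1})$, and root $n$ consistent if and only if they are $O(n^{-1})$. In particular, it is efficient whenever $f^{(2k)}$ has bounded variation: jumps make both biases of order $n^{-1/2}$, but cross-validation makes them cancel. The cancellation is an implicit extrapolation, and two modifications that exploit it are proposed. The second is efficient at every bounded density of Sobolev order above the Bickel–Ritov threshold $2k+1/4$. It is also efficient at bounded densities of any order above $2k$ whose Fourier tail follows a power law, with unknown exponent and a sufficiently small remainder. All results are for fixed $f$.

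*AMS subject classifications.* Primary 62G05; secondary 62G20.

*Key words and phrases.* Bias cancellation, bounded variation, cross-validation, cutoff frequency, extrapolation, plug-in estimate.

## 1. Introduction and motivation.

Suppose that $X_1,\dots,X_n$ are independent with density $f$ and characteristic function $\phi$. Fix an integer $k\ge0$ and consider

$$\theta=\theta_k=\int_{-\infty}^\infty\{f^{(k)}(x)\}^2\,dx=\pi^{-1}\int_0^\infty\lambda^{2k}|\phi(\lambda)|^2\,d\lambda. \tag{1.1}$$

Such functionals are needed in rank-based inference and in bandwidth selection. Derivatives are taken in the weak sense, and our only standing assumption is $\theta<\infty$. We say that $f$ has Sobolev order $s$ if $\int|\lambda|^{2s}|\phi(\lambda)|^2d\lambda<\infty$. An estimate $T_n$ is called *efficient* at $f$ if $g=(-1)^kf^{(2k)}$ belongs to $L^2$, $\sigma^2=4\operatorname{Var}g(X_1)$ is finite, and

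$$T_n=\theta+L_n+o_p(n^{-1/2}),\qquad L_n=2n^{-1}\sum_{j=1}^n\{g(X_j)-\theta\}. \tag{1.2}$$

Bickel and Ritov (1988) showed that efficiency is attainable on classes of smoothness greater than $2k+1/4$, and that the root $n$ rate is lost on classes of lower smoothness; see also Laurent (1996). Adaptation to unknown smoothness was studied by Efromovich and Low (1996), Laurent (2005) and Giné and Nickl (2008). For $k=0$ and bounded $f$ of Sobolev order $s$, the last authors obtain efficiency when $s>1/4$, and the rate $\{(\log n)^{1/2}/n\}^{4s/(4s+1)}$ when $s<1/4$.

Wu (1995), building on Chiu (1992), considered the plug-in estimates

$$\tilde\theta(\Lambda)=\pi^{-1}\int_0^\Lambda\lambda^{2k}|\tilde\phi(\lambda)|^2\,d\lambda,\qquad \tilde\phi(\lambda)=n^{-1}\sum_{j=1}^ne^{i\lambda X_j}. \tag{1.3}$$

His estimate is $\hat\theta=\tilde\theta(\hat\Lambda)$, where $\hat\Lambda$ minimizes the cross-validation score

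$$\frac{2D(\Lambda)}{n+1}-\tilde\theta(\Lambda),\qquad D(\Lambda)=\frac{\Lambda^{2k+1}}{\pi(2k+1)}. \tag{1.4}$$

Assuming $|\phi(\lambda)|=O(|\lambda|^{-p})$, he obtained efficiency for $p>2k+1$, the rate $n^{-1/2}\log n$ for $p=2k+1$, and slower rates for smaller $p$.

The estimate (1.3) has a positive bias from the diagonal terms of $|\tilde\phi|^2$ and a negative bias from truncation. Wu's condition for efficiency makes each of them $o(n^{-1/2})$. Later sufficient conditions for efficiency of plug-in estimates are of the same nature; see Bickel and Ritov (2003) and Cattaneo and Jansson (2022). The idea of letting the biases offset each other is due to Jones and Sheather (1991), whose bandwidth is designed for that purpose and involves higher derivatives of $f$. Wu's Remark 2.3 compares the order of $\hat\Lambda$ with that of the cutoff having zero bias.

We ask at exactly which densities $\hat\theta$ is efficient. In particular, can cross-validation, which aims to minimize the sum of two terms, also remove their difference? We know of no earlier treatment of this question. Let $M_n$ be the least mean integrated squared error (MISE) of a sinc-kernel estimate of $f^{(k)}$ with nonrandom bandwidth, and put

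$$\beta_n=-2n\{(n+1)^{1/2}M_{n+1}-n^{1/2}M_n\}. \tag{1.5}$$

We prove that $\hat\theta$ is efficient if and only if $\beta_n\to0$. Thus $n^{1/2}M_n$ must become flat as a function of $\log n$. It need not tend to zero, as the usual $n^{-1/4}$ rule for plug-in estimates requires, and it may tend to infinity. For $k=0$ the criterion holds at every density of bounded variation, hence at every bounded unimodal density.

The mechanism also leads below the Bickel–Ritov threshold. Three penalized versions of (1.4) yield an efficient estimate at bounded densities with a power-law Fourier tail, in the sense of (2.10), as soon as $f^{(2k)}\in L^2$. These include densities built from almost every path of an arbitrarily rough Gaussian Fourier series when $k=0$. For the rougher of these densities, the results quoted above guarantee only rates that are slower by a power of $n$.

Section 2.1 explains the criterion, Section 2.2 states the main theorem, and Section 2.3 gives the two modified estimates. Examples are in Section 3 and proofs in Section 4. All limits are in probability or in law at a fixed $f$. We make no claim about uniformity in $f$, mean squared error or finite-sample performance.

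## 2. The criterion and the theoretical results.

For $\Lambda\ge0$ and $u>0$, define

$$H(\Lambda)=\pi^{-1}\int_\Lambda^\infty\lambda^{2k}|\phi(\lambda)|^2d\lambda,\qquad S(u)=\min_{\Lambda\ge0}\{D(\Lambda)+uH(\Lambda)\}. \tag{2.1}$$

Let $\Lambda_u$ be the smallest minimizer, and write $R(u)=S(u)/u$ and $\rho(u)=S(u)/u^{1/2}$. The function $S$ is positive, nondecreasing and concave, and $R(u)\to0$ as $u\to\infty$. Its right derivative satisfies $0\le S'(u)\le R(u)\le\theta$.

With cutoff $\Lambda$, the sinc-kernel estimate of $f^{(k)}$ has integrated squared bias $H$ and integrated variance $(D-\theta+H)/n$ [cf. Davis (1977)]. Consequently

$$M_n=n^{-1}\{S(n+1)-\theta\}=R(n)+O(n^{-1}). \tag{2.2}$$

We also need the estimate without diagonal terms and its penalized maximum,

$$U(\Lambda)=\frac{n\tilde\theta(\Lambda)-D(\Lambda)}{n-1},\qquad m(\tau)=\max_{\Lambda\ge0}\Big\{U(\Lambda)-\frac{\tau D(\Lambda)}{n+1}\Big\},\quad\tau>0. \tag{2.3}$$

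The observations are almost surely distinct, so that $U(\Lambda)=O(\Lambda^{2k})$ as $\Lambda\to\infty$ and the maximum is attained. Let $\hat\Lambda(\tau)$ be the smallest maximizer. The score (1.4) equals $-(1-n^{-1})\{U-D/(n+1)\}$, so we take $\hat\Lambda=\hat\Lambda(1)$.

### 2.1. *The rationale of the criterion.*

The bias of $\tilde\theta(\Lambda)$ is the integrated variance minus the integrated squared bias, that is, $D/n-H+O(n^{-1})$. Wherever $S$ is differentiable,

$$H(\Lambda_u)=S'(u),\qquad D(\Lambda_u)=S(u)-uS'(u).$$

At the MISE-optimal cutoff, $n^{1/2}$ times the bias is therefore close to the value at $u=n+1$ of

$$\beta(u)=u^{-1/2}\{S(u)-2uS'(u)\}=-2u\rho'(u). \tag{2.4}$$

This is the continuous form of (1.5).

**LEMMA 2.1.** *The sequence $\beta_n$ and the function $\beta(u)$ have the same upper limit and the same lower limit at infinity, finite or not. Also, $|\beta(u)|\le\rho(u)$.*

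This calculation only suggests the result. The MISE may have widely separated near-minimizers, so $\hat\Lambda$ need not be close to $\Lambda_u$. Moreover, the two terms that are to cancel may be much larger than $n^{-1/2}$. We avoid locating $\hat\Lambda$: we bound its excess risk and then use the concavity of $S$.

### 2.2. *The main theoretical results.*

Write $\mathbb G_nh=n^{-1/2}\sum_j\{h(X_j)-Eh(X_1)\}$ and

$$g_\Lambda(x)=(2\pi)^{-1}\int_{-\Lambda}^\Lambda\lambda^{2k}\phi(\lambda)e^{-i\lambda x}\,d\lambda.$$

Let $\kappa=0$ if $f$ is bounded and $\kappa=1/4$ otherwise. The second case requires $k=0$, since $\phi$ is integrable when $k\ge1$. Put $\nu=(2k+1/2+\kappa)/(2k+1)$, so that $\nu<1$.

**LEMMA 2.2.** *Fix $\tau>0$ and let $u=(n+1)/\tau$. At $\Lambda=\hat\Lambda(\tau)$,*

$$0\le D(\Lambda)+uH(\Lambda)-S(u)=O_p\{S(u)^\nu\}, \tag{2.5}$$

$$U(\Lambda)=\theta-H(\Lambda)+2n^{-1/2}\mathbb G_ng_{\Lambda_u}+O_p\{n^{-1}S(u)^\nu\}. \tag{2.6}$$

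Relation (2.5) belongs with the optimality results for cross-validation of Stone (1984) and Dalelane (2005); see Maillard (2021) for a local analysis under monotonicity of the Fourier coefficients. We need both its polynomial remainder and its validity for every $f$ with $\theta<\infty$.

**THEOREM 2.1.** *Let $f$ be any density with $\theta_k<\infty$.*

(i) *$\hat\theta-\theta=O_p(n^{-1/2})$ if and only if $\beta_n$ is bounded. In that case $f$ has every Sobolev order less than $2k+1/2$, and $\sigma^2<\infty$.*

(ii) *$n^{1/2}(\hat\theta-\theta)$ converges in law if and only if $\beta_n$ has a finite limit $\mu$. Then $\mu\le0$ and*

$$\hat\theta=\theta+L_n+n^{-1/2}\mu+o_p(n^{-1/2}),$$

*so the limit law is $N(\mu,\sigma^2)$.*

(iii) *$\hat\theta$ is efficient at $f$ if and only if $\beta_n\to0$.*

**REMARK 2.1.** If $|\phi(\lambda)|=O(|\lambda|^{-2k-1})$, then $DH$ is bounded. Taking $D=u^{1/2}$ in (2.1) shows that $\rho$, and hence $\beta$, is bounded. The logarithm in Wu's rate for $p=2k+1$ can therefore be removed.

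The following consequence covers derivatives with jumps, including jumps at the ends of the support.

**COROLLARY 2.1.** *Suppose that $f^{(2k)}$ has bounded variation on the real line. Let $J$ be the sum of its squared jumps and $c=J^{1/2}/\{\pi(2k+1)\}$. Then $n^{1/2}M_n\to2c$ and $\hat\theta$ is efficient. More generally, for every $\tau>0$,*

$$\begin{aligned}\tilde\theta(\hat\Lambda(\tau))&=\theta+L_n+n^{-1/2}c(\tau^{-1/2}-\tau^{1/2})+o_p(n^{-1/2}),\\ U(\hat\Lambda(\tau))&=\theta+L_n-n^{-1/2}c\tau^{1/2}+o_p(n^{-1/2}).\end{aligned} \tag{2.7}$$

**REMARK 2.2.** Using $\hat\Lambda(\tau)$ amounts to replacing the factor 2 in (1.4) by $1+\tau+O(n^{-1})$. When $J>0$, only the cross-validation value $\tau=1$ gives efficiency. Undersmoothing by a fixed factor destroys it, and so does deleting the diagonal terms.

### 2.3. *Two modifications of the estimate.*

In this subsection we use a mild additional assumption, which for $k=0$ is just boundedness.

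**CONDITION (B).** The density $f$ is bounded and $f^{(2k)}\in L^2$.

**THEOREM 2.2.** *Under Condition* (B), *for every fixed $\tau>0$,*

$$m(\tau)=\theta-R\big((n+1)/\tau\big)+L_n+o_p(n^{-1/2}). \tag{2.8}$$

The term $L_n$ does not depend on $\tau$. Differences of $m$ therefore estimate differences of the optimal risk with error $o_p(n^{-1/2})$, even when the risk is far larger than $n^{-1/2}$.

This gives a second view of the cancellation. When $m$ is differentiable at 1, we have $m'(1)=-D(\hat\Lambda)/(n+1)$ and

$$\hat\theta=(1-n^{-1})m(1)-2m'(1).$$

The operator $1-2\tau\,d/d\tau$ preserves constants and annihilates $\tau^{1/2}$. Thus $\hat\theta$ is in effect a Richardson extrapolation of $m$ with the fixed exponent $1/2$.

The first modification lets the data supply the exponent, by the method of Aitken (1926). Put $d_1=m(1)-m(2)\ge0$ and $d_2=m(2)-m(4)$, and define

$$\theta^*=m(1)+\frac{d_1^2}{\max\{d_2-d_1,\ \min(d_1/3,\,n^{-1/2})\}}, \tag{2.9}$$

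with $0/0=0$. The second entry of the maximum guards against a small denominator.

Penalized maxima such as (2.3), with other penalties, were used to estimate quadratic functionals by Laurent and Massart (2000) and Laurent (2005). Schucany and Sommers (1977) extrapolate kernel estimates with a known exponent, and Bibaut and van der Laan (2017) estimate a bias exponent in order to select a smoothing parameter.

**THEOREM 2.3.** *Assume Condition* (B).

(i) *If $\hat\theta$ is efficient at $f$, so is $\theta^*$.*

(ii) *Suppose $M_n\sim Kn^{-\gamma}$ with $K>0$ and $0<\gamma<1/2$. Then $\theta^*$ is efficient if and only if $M_n=Kn^{-\gamma}+o(n^{-1/2})$.*

(iii) *In particular, $\theta^*$ is efficient if, for some $A>0$ and $2k+1/2<p<2k+1$,*

$$H(\Lambda)=A\Lambda^{2k+1-2p}+o(\Lambda^{-p}),\qquad\Lambda\to\infty. \tag{2.10}$$

Condition (2.10) is an integrated form of $|\phi(\lambda)|\approx C\lambda^{-p}$. It permits zeros of $\phi$ and does not restrict its phase.

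The second modification also retains the classical range of efficiency, in which no power law is assumed. Let $\bar\Lambda=n^{1/(4k+1)}/\log n$ and

$$\theta^{**}=\begin{cases}\theta^*,&\text{if }U(\bar\Lambda)-U(\bar\Lambda/2)>n^{-1/2},\\ U(\bar\Lambda),&\text{otherwise.}\end{cases} \tag{2.11}$$

**THEOREM 2.4.** *The estimate $\theta^{**}$ is efficient at every bounded density that either has a Sobolev order greater than $2k+1/4$, or satisfies* (2.10) *for some $A>0$ and $p>2k+1/2$.*

**REMARK 2.3.** Under (2.10) with $p<2k+1$, the Sobolev orders of $f$ are exactly those less than $p-1/2$. The Bickel–Ritov threshold thus corresponds to $p=2k+3/4$, while $p>2k+1/2$ is precisely the requirement $f^{(2k)}\in L^2$. There is no conflict with the minimax lower bounds, which concern full smoothness classes without (2.10).

## 3. Examples.

The first example shows that every case of Theorem 2.1 occurs. The second lies below the Bickel–Ritov threshold.

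**EXAMPLE 3.1.** Let $\phi(\lambda)=\lambda^{-2k-1}\ell(\lambda)$ for $\lambda\ge\lambda_0$, with $\ell$ as specified below. Extend $\phi$ linearly to $\phi(0)=1$, and then evenly. For large $\lambda_0$ it is convex and decreases to zero on $(0,\infty)$, so it is the characteristic function of a density by Pólya's criterion [Lukacs (1970)].

For large $u$, $\Lambda=\Lambda_u$ is the unique solution of $\phi(\Lambda)^2=1/u$, and $\beta(u)=\phi(\Lambda)D(\Lambda)-H(\Lambda)/\phi(\Lambda)$. Integration by parts gives

$$\beta(u)=-\frac{\Lambda^{2k+1}}{\pi(2k+1)\ell(\Lambda)}\int_\Lambda^\infty\lambda^{-2k-1}(\ell^2)'(\lambda)\,d\lambda. \tag{3.1}$$

If $\ell(\lambda)=(\log\lambda)^r$ with $r>0$, then $n^{1/2}M_n\to\infty$ and

$$\beta(u)\sim-2r\pi^{-1}(2k+1)^{-2}(\log\Lambda)^{r-1}.$$

Hence $\hat\theta$ is efficient for $r<1$, has a normal limit with negative mean for $r=1$, and is not root $n$ consistent for $r>1$.

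If instead $\ell(\lambda)^2=1+\varepsilon\sin\log\lambda$ with small $\varepsilon>0$, then (3.1) is periodic in $\log\Lambda$ and changes sign. Now Wu's condition holds with $p=2k+1$, and $\hat\theta$ is root $n$ consistent, but $n^{1/2}(\hat\theta-\theta)$ has no limit law.

**EXAMPLE 3.2.** Let $p>2k+1/2$, let $\zeta_j,\zeta_j'$ be independent standard normal variables, and put

$$V(x)=\sum_{j\ge1}j^{-p}(\zeta_j\cos jx+\zeta_j'\sin jx).$$

Almost surely the series converges uniformly [Kahane (1985)], and $\chi_j=\zeta_j^2+\zeta_j'^2$ satisfies $\sum_{j\le N}(\chi_j-2)=O(N^{1/2+\delta})$ for every $\delta>0$. Fix such a path. Let $w$ be a density whose characteristic function vanishes outside $[-1/2,1/2]$. For $0<\varepsilon\le1/\sup|V|$, the function $f=w(1+\varepsilon V)$ is a bounded density.

The frequencies in $[j-1/2,j+1/2]$ contribute $c_0j^{2k-2p}\chi_j\{1+O(j^{-1})\}$ to (1.1), where $c_0>0$ is constant. Summation by parts yields

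$$H(\Lambda)=A\Lambda^{2k+1-2p}+O(\Lambda^{2k+1/2-2p+\delta}),\qquad A>0.$$

Since $p>2k+1/2$, (2.10) holds. Thus $\theta^{**}$ is efficient for almost every path, without knowledge of $p$, $\varepsilon$ or $w$. For instance, when $k=0$ and $p=0.6$, every Sobolev order of $f$ is below $0.1$, and the rates quoted in Section 1 are slower than $n^{-2/7}$.

## 4. Proofs.

Below, $C$ is a constant that may depend on $f$, $k$ and $\tau$, and $\|h\|_f^2=\int h^2f$. For real $h\in L^2$, let $h_\Lambda$ be the continuous function obtained by restricting the Fourier transform of $h$ to $[-\Lambda,\Lambda]$, and let $h^*=\sup_\Lambda|h_\Lambda|$.

We use two published inequalities. The Carleson–Hunt inequality on the line states that $\|h^*\|_2\le C\|h\|_2$ [Grafakos (2014), Chapter 6]. Next, suppose that a class $\mathcal F$ has envelope $F$ and can be covered by $N(\varepsilon)$ brackets of $\|\cdot\|_f$-size $\varepsilon$. Then, for all $n$,

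$$E\sup_{h\in\mathcal F}|\mathbb G_nh|\le C\int_0^{\|F\|_f}\{1+\log N(\varepsilon)\}^{1/2}d\varepsilon$$

[van der Vaart and Wellner (1996), Theorem 2.14.2]. Our processes are continuous in $\Lambda$, so their suprema are measurable.

**LEMMA 4.1.** *If $h\in L^2$ is real and its Fourier transform vanishes outside $[-b,b]$, then*

$$\|h\|_f+E\sup_\Lambda|\mathbb G_nh_\Lambda|\le Cb^\kappa\|h\|_2.$$

PROOF. We first claim that

$$\|h^*\|_f\le Cb^\kappa\|h\|_2. \tag{4.1}$$

For bounded $f$ this follows directly from the Carleson–Hunt inequality. Otherwise use also $\|h^*\|_\infty\le Cb^{1/2}\|h\|_2$ and $\|h^*\|_f^2\le\|f\|_2\|h^*\|_\infty\|h^*\|_2$.

Let $B$ denote the right side of (4.1). Given $N$, choose $0=a_0\le\dots\le a_N=b$ such that each $v_j=h_{a_j}-h_{a_{j-1}}$ has $\|v_j\|_2^2=\|h\|_2^2/N$. For $a_{j-1}\le\Lambda\le a_j$, the function $h_\Lambda$ lies between $h_{a_{j-1}}-v_j^*$ and $h_{a_{j-1}}+v_j^*$. By (4.1) this bracket has size at most $2BN^{-1/2}$. Hence $N(\varepsilon)\le1+4B^2/\varepsilon^2$, and the bracketing inequality with envelope $h^*$ gives the result. □

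Set $Z_j(\lambda)=e^{i\lambda X_j}-\phi(\lambda)$. Expanding $U$ gives its Hoeffding decomposition,

$$U(\Lambda)=\theta-H(\Lambda)+2n^{-1/2}\mathbb G_ng_\Lambda+W(\Lambda), \tag{4.2}$$

where

$$W(\Lambda)=\frac1{n(n-1)}\sum_{j\ne l}w_{jl}(\Lambda),\qquad w_{jl}(\Lambda)=\frac1{2\pi}\int_{-\Lambda}^\Lambda\lambda^{2k}Z_j(-\lambda)Z_l(\lambda)\,d\lambda.$$

**LEMMA 4.2.** *For all $b>0$ and $n\ge2$, $E\sup_{\Lambda\le b}|W(\Lambda)|\le Cn^{-1}b^{2k+1/2+\kappa}$.*

PROOF. We use the random-partition form of decoupling [cf. de la Peña and Giné (1999)]. Let $I$ be a uniformly distributed subset of $\{1,\dots,n\}$, independent of the data. Then

$$\sum_{j\ne l}w_{jl}=4E_I\sum_{j\in I,\,l\notin I}w_{jl}.$$

Given $I$ and $(X_l)_{l\notin I}$, the last sum is the centered sum of $h_\Lambda(X_j)$ over $j\in I$, where

$$h(x)=\frac1{2\pi}\int_{-b}^b\lambda^{2k}e^{-i\lambda x}\sum_{l\notin I}Z_l(\lambda)\,d\lambda$$

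is real. By Lemma 4.1, the conditional expectation of its absolute supremum is at most $Cn^{1/2}b^\kappa\|h\|_2$. Parseval's formula gives $E\|h\|_2^2\le nb^{4k+1}$, and the lemma follows. □

**PROOF OF LEMMA 2.1.** From (1.5), (2.2) and $0\le S'\le R\le\theta$, we get, uniformly for $|v-n|\le4$,

$$\begin{aligned}\beta_n&=n^{-1/2}S(n)-2n^{1/2}\{S(n+2)-S(n+1)\}+O(n^{-1/2}),\\ \beta(v)&=n^{-1/2}S(n)-2n^{1/2}S'(v)+O(n^{-1/2}).\end{aligned}$$

Since $S'$ is nonincreasing, $\beta_n-o(1)\le\beta(v)\le\beta_{n+2}+o(1)$ for $n+2\le v\le n+3$. This proves the first assertion. The second follows from $0\le uS'(u)\le S(u)$. □

**PROOF OF LEMMA 2.2.** Write $\hat\Lambda$ for $\hat\Lambda(\tau)$, and put $Q(\Lambda)=D(\Lambda)+uH(\Lambda)$ and

$$Y(\Lambda)=2n^{-1/2}\mathbb G_n(g_\Lambda-g_{\Lambda_u})+W(\Lambda).$$

For $x\ge S(u)$, let $a$ and $b$ be the least and greatest points of the compact set $\{Q\le x\}$. Then $H(a)\le x/u$, $D(b)\le x$ and $a\le\Lambda_u\le b$. For $\Lambda,\Lambda'\in[a,b]$, Parseval's formula gives

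$$b^\kappa\|g_\Lambda-g_{\Lambda'}\|_2\le b^{k+\kappa}H(a)^{1/2}\le Cu^{-1/2}x^\nu. \tag{4.3}$$

Applying Lemma 4.1 to $g_b-g_a$, and Lemma 4.2 to $W$, we obtain

$$E\sup_{Q(\Lambda)\le x}u|Y(\Lambda)|\le Cx^\nu. \tag{4.4}$$

By (4.2), $\hat\Lambda$ minimizes $Q-uY$. Therefore

$$0\le e:=Q(\hat\Lambda)-S(u)\le u\{Y(\hat\Lambda)-Y(\Lambda_u)\}.$$

If $2^{j-1}S(u)<Q(\hat\Lambda)\le2^jS(u)$ with $j\ge2$, then $e\ge2^{j-2}S(u)$. By (4.4) and Markov's inequality, this event has probability at most $C\{2^jS(u)\}^{\nu-1}$. For $u\ge1$ we have $S(u)\ge S(1)>0$, so the probability is at most $C2^{-j(1-\nu)}$.

Summing over large $j$ shows that $Q(\hat\Lambda)=O_p\{S(u)\}$. Another application of (4.4) shows that $uY(\hat\Lambda)$ and $uY(\Lambda_u)$ are $O_p\{S(u)^\nu\}$. This proves (2.5) and (2.6). □

We record a consequence, in the same notation. For every $v>0$,

$$S(v)\le D(\hat\Lambda)+vH(\hat\Lambda)=S(u)+e+(v-u)H(\hat\Lambda).$$

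Taking $v=u\pm\eta u$ with $0<\eta<1$ yields

$$\frac{S(u+\eta u)-S(u)-e}{\eta}\le uH(\hat\Lambda)\le\frac{S(u)-S(u-\eta u)+e}{\eta}. \tag{4.5}$$

The next lemma controls the linear term in (2.6). Let $\bar\rho(u)=\sup_{1\le v\le u}\rho(v)$, which is at least $S(1)>0$, and consider the growth condition

$$\rho(u)=O(u^\delta)\quad\text{for every }\delta>0. \tag{4.6}$$

**LEMMA 4.3.** (i) *For $u\ge1$, $\|g_{\Lambda_u}\|_f\le C\bar\rho(u)^\nu$.*

(ii) *Under* (4.6), *$f$ has every Sobolev order less than $2k+1/2$.*

(iii) *Under either* (4.6) *or Condition* (B), *$\|g\|_f<\infty$, $\|g_{\Lambda_u}-g\|_f\to0$ and $S(u)^\nu=o(u^{1/2})$.*

PROOF. If $u/2\le v\le u$, then $D(\Lambda_v)+uH(\Lambda_v)\le2S(v)\le2S(u)$. Thus (4.3) and Lemma 4.1 give

$$\|g_{\Lambda_u}-g_{\Lambda_v}\|_f\le Cu^{-(1-\nu)/2}\rho(u)^\nu. \tag{4.7}$$

Sum this along $u,u/2,u/4,\dots$, stopping at a point $v\in[1,2)$, where $\|g_{\Lambda_v}\|_\infty\le D(\Lambda_v)\le S(2)$. This proves (i).

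Assume (4.6). Given a large $\Lambda$, define $u$ by $D(\Lambda)=u^{1/2+\delta}$. Then $D(\Lambda)\ge S(u)$, so $\Lambda\ge\Lambda_u$ and $H(\Lambda)\le R(u)\le u^{-1/2+\delta}$. As $\delta$ is arbitrary, $H(\Lambda)=O(\Lambda^{-a})$ for every $a<2k+1$. Summation over dyadic frequency intervals gives (ii).

In both cases of (iii), therefore, $g\in L^2$. For any $T>0$,

$$\|g_{\Lambda_u}-g\|_2^2\le T^{2k}H(\Lambda_u)+\|g_T-g\|_2^2.$$

Since $H(\Lambda_u)\le R(u)\to0$, it follows that $g_{\Lambda_u}\to g$ in $L^2$. Under (4.6), inequality (4.7) makes $g_{\Lambda_u}$ Cauchy in $\|\cdot\|_f$, and its limit must be $g$. Also $S(u)^\nu=o(u^{1/2})$, because $\nu<1$.

Under Condition (B), convergence in $\|\cdot\|_f$ follows from boundedness of $f$. Moreover,

$$H(\Lambda)\le\Lambda^{-2k}\|g-g_\Lambda\|_2^2=o(\Lambda^{-2k}).$$

Taking $\Lambda=\varepsilon u^{1/(4k+1)}$ in (2.1), with $\varepsilon$ arbitrarily small, gives $S(u)=o(u^{(2k+1)/(4k+1)})$. Here $\nu=(4k+1)/(4k+2)$, so again $S(u)^\nu=o(u^{1/2})$. □

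Under (4.6) or Condition (B), Lemma 2.2 now takes the following form at $\Lambda=\hat\Lambda(\tau)$:

$$D(\Lambda)+uH(\Lambda)=S(u)+o_p(n^{1/2}),\qquad U(\Lambda)=\theta-H(\Lambda)+L_n+o_p(n^{-1/2}). \tag{4.8}$$

**PROOF OF THEOREM 2.1.** Take $\tau=1$ and $u=n+1$, and put

$$\xi_n=u^{-1/2}\{S(u)-2uH(\hat\Lambda)\}.$$

Since $S(u)\le\theta u$, Lemmas 2.2 and 4.3(i) show that $U(\hat\Lambda)$ and $D(\hat\Lambda)/u$ are $O_p(1)$. Hence $\hat\theta=U(\hat\Lambda)+D(\hat\Lambda)/u+O_p(n^{-1})$ by (2.3). Substituting (2.5) and (2.6) gives

$$u^{1/2}(\hat\theta-\theta)=\xi_n+2(u/n)^{1/2}\mathbb G_ng_{\Lambda_u}+O_p\{u^{-1/2}S(u)^\nu\}. \tag{4.9}$$

*Step 1: each of the two conditions in* (i) *implies* (4.6). If $\beta_n$ is bounded, then Lemma 2.1 and integration of (2.4) give $\rho(u)=O(\log u)$.

Suppose instead that $\hat\theta-\theta=O_p(n^{-1/2})$. By (4.9) and Lemma 4.3(i), $\xi_n=O_p\{\bar\rho(u)^\nu\}$. For fixed $\eta\in(0,1)$, the left inequality of (4.5) then yields

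$$S(u+\eta u)\le(1+\eta/2)S(u)+O_p\{u^{1/2}\bar\rho(u)^\nu\}.$$

The other terms are nonrandom, so $O_p$ may be replaced by $O$. The inequality extends from integer to real $u$ because $S$ is Lipschitz. Since $(1+\eta/2)(1+\eta)^{-1/2}\le1+\eta^2/8$ and $\nu<1$, there is a constant $C_\eta$ such that

$$\bar\rho(u+\eta u)\le(1+\eta^2)\bar\rho(u)+C_\eta,\qquad u\ge1.$$

Iteration gives $\bar\rho(u)=O(u^\delta)$ with $\delta=\log(1+\eta^2)/\log(1+\eta)$. This exponent tends to zero with $\eta$, which proves (4.6).

Every condition in the theorem implies one of the two conditions in (i). We may therefore assume (4.6) from now on. Lemma 4.3 gives the second sentence of (i), and (4.9) becomes

$$u^{1/2}(\hat\theta-\theta-L_n)=\xi_n+o_p(1),\qquad u^{1/2}L_n\to N(0,\sigma^2)\ \text{in law}. \tag{4.10}$$

*Step 2: comparison of $\xi_n$ with $\beta$.* Now let $\eta=u^{-(1-\nu)/4}$. By (2.5) and (4.6), $e/\eta=o_p(u^{1/2})$ and $\eta\rho(u)\to0$. The latter fact and $0\le S'\le R$ give

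$$\beta(v)=u^{-1/2}\{S(u)-2uS'(v)\}+o(1)$$

uniformly for $|v-u|\le2\eta u$. Choose any nonrandom points

$$v_n^-\in[u-2\eta u,\,u-\eta u],\qquad v_n^+\in[u+\eta u,\,u+2\eta u].$$

By (4.5) and concavity, $uS'(v_n^+)-e/\eta\le uH(\hat\Lambda)\le uS'(v_n^-)+e/\eta$. Consequently

$$\beta(v_n^-)-o_p(1)\le\xi_n\le\beta(v_n^+)+o_p(1). \tag{4.11}$$

*Step 3: conclusion.* Let $\mu^-$ and $\mu^+$ be the lower and upper limits of $\beta(v)$. By Lemma 2.1 they are also those of $\beta_n$.

The lengths of the two intervals above tend to infinity, while their endpoints move by $O(1)$ when $n$ increases by one. Every sufficiently large real number is therefore an admissible $v_n^-$ for some $n$, and an admissible $v_n^+$ for some other $n$. Along a subsequence we can thus arrange that $\beta(v_n^-)\to\mu^+$. Then (4.11) gives $\xi_n\to\mu^+$ in probability, also when $\mu^+$ is infinite. Similarly, $\xi_n\to\mu^-$ in probability along another subsequence.

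These facts and (4.11) show that $\xi_n=O_p(1)$ if and only if both limits are finite. By (4.10), this proves (i). When they are finite, $N(\mu^-,\sigma^2)$ and $N(\mu^+,\sigma^2)$ are both subsequential limits of $n^{1/2}(\hat\theta-\theta)$. Convergence in law therefore forces $\mu^-=\mu^+$.

Conversely, if $\beta(v)\to\mu$ with $\mu$ finite, then (4.10) and (4.11) give the expansion in (ii). A positive $\mu$ would imply $\rho(u)\to-\infty$ by (2.4), which is impossible. This proves (ii), and (iii) follows. □

**PROOF OF COROLLARY 2.1.** The derivative $f^{(2k+1)}$ is a finite signed measure whose Fourier transform has modulus $|\lambda|^{2k+1}|\phi(\lambda)|$. In particular, Condition (B) holds. Wiener's theorem states that the mean square of the Fourier transform of a finite measure over $[-\Lambda,\Lambda]$ tends to the sum of its squared atoms [Katznelson (2004), Chapter VI]. Hence

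$$\int_0^\Lambda\lambda^{4k+2}|\phi(\lambda)|^2d\lambda=\{J+o(1)\}\Lambda,$$

and integration by parts gives $D(\Lambda)H(\Lambda)\to c^2$.

Taking $D=xu^{1/2}$ in (2.1) shows that $\limsup\rho(u)\le x+c^2/x$ for every $x>0$. If $c>0$, then $\Lambda_u\to\infty$, and $D+uH\ge2(uDH)^{1/2}$ gives the matching lower bound. Thus $\rho(u)\to2c$ in all cases.

Now use (4.5) with $u=(n+1)/\tau$, letting first $n\to\infty$ and then $\eta\to0$. Together with (4.8), this gives

$$u^{1/2}H(\hat\Lambda(\tau))\to c,\qquad u^{-1/2}D(\hat\Lambda(\tau))\to c$$

in probability. Substitution in (4.8) and (2.3) proves (2.7). □

**PROOF OF THEOREM 2.2.** With $u=(n+1)/\tau$ and $\Lambda=\hat\Lambda(\tau)$, we have $m(\tau)=U(\Lambda)-D(\Lambda)/u$. Apply both parts of (4.8). □

**PROOF OF THEOREM 2.3.** Let $u=n+1$ and $x_j=n^{1/2}R(u/2^j)$ for $j=0,1,2$. By Theorem 2.2,

$$y:=n^{1/2}d_1=x_1-x_0+o_p(1),\qquad z:=n^{1/2}(d_2-d_1)=x_2-2x_1+x_0+o_p(1),$$

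and

$$n^{1/2}(\theta^*-\theta-L_n)=\frac{y^2}{\max\{z,\min(y/3,1)\}}-x_0+o_p(1). \tag{4.12}$$

Suppose first that $x_0\to\infty$ and $x_j\sim q^jx_0$ for some $q>1$. Then the maximum equals $z$ with probability tending to one, and $y/z\to1/(q-1)$ in probability. The gradient of $y^2/z$ is therefore bounded near the relevant points, and (4.12) equals

$$\frac{x_1^2-x_0x_2}{x_2-2x_1+x_0}+o_p(1). \tag{4.13}$$

(i) Theorem 2.1 and Lemma 2.1 give $\beta(v)\to0$. By (2.4), $\rho(u/2^j)=\rho(u)+o(1)$, and so $x_j=2^{j/2}x_0+o(1)$. It suffices to treat subsequences along which $x_0$ has a limit $x\in[0,\infty]$.

If $x=\infty$, the numerator in (4.13) is $o(x_0)$ and the denominator has exact order $x_0$. If $0<x<\infty$, then $y\to(\sqrt2-1)x$ and $z\to(\sqrt2-1)^2x$ in probability. As $\sqrt2-1>1/3$, the fraction in (4.12) tends to $x$. If $x=0$, that fraction is at most $3y=o_p(1)$ with probability tending to one. In each case (4.12) is $o_p(1)$.

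(ii) Put $l(v)=\log\{v^\gamma R(v)/K\}$, which tends to zero by (2.2), and let

$$\Delta(v)=l(v)-2l(v/2)+l(v/4).$$

Formula (4.13) applies with $q=2^\gamma$, and $x_0x_2/x_1^2=e^{\Delta(u)}$. Its fraction therefore has absolute value of exact order $u^{1/2-\gamma}|\Delta(u)|$. Thus $\theta^*$ is efficient if and only if

$$\Delta(v)=o(v^{\gamma-1/2}). \tag{4.14}$$

Here $v$ may run through the integers or the reals, since $l'(v)=O(v^{-1})$.

The relation $l(v)=o(v^{\gamma-1/2})$ implies (4.14). Conversely, under (4.14), two summations using $l(\infty)=0$ give

$$l(v)=\sum_{j\ge1}j\,\Delta(2^{j+1}v)=o(v^{\gamma-1/2}).$$

By (2.2), this bound on $l$ is equivalent to $M_n=Kn^{-\gamma}+o(n^{-1/2})$.

(iii) With $\alpha=2p/(2k+1)-1\in(0,1)$, condition (2.10) reads

$$H=A'D^{-\alpha}+o(D^{-(1+\alpha)/2}),\qquad A'>0.$$

In particular, $H\sim A'D^{-\alpha}$. Both $D+uH$ and $D+uA'D^{-\alpha}$ are thus minimized at values of $D$ of exact order $u^{1/(1+\alpha)}$. At such values they differ by $o(u^{1/2})$. Hence $S(u)=Ku^{1/(1+\alpha)}+o(u^{1/2})$ for some $K>0$, and (ii) applies with $\gamma=\alpha/(1+\alpha)$. □

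**PROOF OF THEOREM 2.4.** Either hypothesis implies Condition (B). By (4.2) and Lemma 4.2,

$$U(\Lambda)=\theta-H(\Lambda)+L_n+o_p(n^{-1/2}),\qquad\Lambda\in\{\bar\Lambda/2,\bar\Lambda\}. \tag{4.15}$$

Suppose that $f$ has a Sobolev order greater than $2k+1/4$, or satisfies (2.10) with $p>2k+3/4$. Then $H(\Lambda)=O(\Lambda^{-a})$ for some $a>2k+1/2$, so $H(\bar\Lambda/2)=o(n^{-1/2})$. By (4.15), $U(\bar\Lambda)$ is efficient and is selected in (2.11) with probability tending to one.

In the remaining case, (2.10) holds with $2k+1/2<p\le2k+3/4$. Then $H(\Lambda)\sim A\Lambda^{-a}$ with $0<a=2p-2k-1\le2k+1/2$. Since $n^{1/2}\bar\Lambda^{-a}\ge(\log n)^a$, we have

$$n^{1/2}\{H(\bar\Lambda/2)-H(\bar\Lambda)\}\to\infty.$$

By (4.15), $\theta^{**}=\theta^*$ with probability tending to one, and Theorem 2.3(iii) applies. □
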